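# A Short Proof of the Riemannian Dennis–Moré Theorem and the Step Condition It Requires

Claude

*Autonomous unpublished manuscript*

***Abstract*— Qi, Gallivan and Absil characterized superlinear convergence of quasi-Newton iterations on a Riemannian manifold by a Dennis–Moré condition. We give a short, self-contained proof in which both sides of the characterization reduce to the same asymptotic relation in a chart. Suppose the iterates converge to a point without reaching it, and the covariant derivative of the vector field there is nonsingular. We show that any two of the following imply the third: the steps tend to zero; the convergence is superlinear and the limit is a zero of the field; the Dennis–Moré condition holds. The characterization follows whenever the steps eventually lie in the range of the bound that those authors impose on the retraction. Their statement leaves this restriction implicit, and an example on the circle shows that both directions fail without it.**

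## I. INTRODUCTION

The theorem of Dennis and Moré [1] is the usual route to superlinear convergence of quasi-Newton methods in $\mathbb{R}^n$. Qi, Gallivan and Absil [2, Theorem 3.3] announced a version for manifolds, formulated with a retraction and a vector transport, and proved it in [3]. Adly, Ngai and Nguyen [4] extended the condition to set-valued vector fields. The superlinear convergence of Newton's method itself on manifolds is analyzed in [5] by means of parallel transport.

The classical proof [1], [6, Theorem 8.2.4] estimates the linearization error of the field between consecutive iterates. It then bounds the size of the field above and below by the distance to the solution, and treats the two implications separately. The proof in [3] carries this plan over to manifolds, using parallel transport along geodesics and lemmas that compare it with the vector transport. (We describe [3] from memory and have not checked how it treats long steps.) The present paper contributes the following:

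(i) We obtain both implications from one chain of equivalences. It uses only the first-order expansions of the field and of the retraction at the limit point. No geodesics, parallel transport or second-order estimates appear, and the Euclidean theorem is not invoked.

(ii) We weaken the hypotheses. The field need only be differentiable at the limit, the retraction $C^1$, and the transport continuous. No uniform bound on the quasi-Newton operators is needed.

(iii) We identify the restriction on the steps that the theorem requires. If arbitrarily long steps are allowed, the statement in [2] is false. It is true when the steps tend to zero, and for all other sequences its two sides never hold together.

Several ingredients have precedents. Dennis and Moré observed that under superlinear convergence the step and the error have asymptotically equal length [1], and that their condition makes the step approach the Newton step in length and direction [7]. Our proof turns this interpretation into the argument itself. Expansions based at the solution are used in Dontchev's nonsmooth versions of the theorem [8]. The use of coordinates to study local rates on manifolds is standard; see [9, Ch. 6] and [10].

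Section II recalls the iteration and its hypotheses. Section III contains the theorem and its proof. Section IV examines the step condition on the sphere and on the circle.

## II. A REVIEW OF THE ITERATION

Let $M$ be a Riemannian manifold of dimension $d\ge1$ with an arbitrary affine connection $\nabla$. We use the following notions from [9], with reduced smoothness.

- A *retraction* is a $C^1$ map $R:TM\to M$ whose restrictions $R_x$ to $T_xM$ satisfy $R_x(0_x)=x$ and $\mathrm{D}R_x(0_x)=\mathrm{id}$.
- An associated *vector transport* is a family of linear maps $\mathcal{T}_\xi:T_xM\to T_{R_x(\xi)}M$, continuous in $\xi\in T_xM$, with $\mathcal{T}_{0_x}=\mathrm{id}$.

For a vector field $F$, write $\mathbb{D}F(x)[\xi]=\nabla_\xi F$. Given nonsingular linear operators $B_k$ on $T_{x_k}M$, the iteration is

$$x_{k+1}=R_{x_k}(\eta_k),\qquad \eta_k=-B_k^{-1}F(x_k). \tag{1}$$

Suppose that $x_k\to x^*$ and $x_k\ne x^*$ for all $k$. Then $\eta_k\neq0$, because a zero step would make the sequence constant from that index on. As usual, $R_{x^*}^{-1}$ denotes the local inverse of $R_{x^*}$ near $0_{x^*}$. Thus $\xi_k=R_{x^*}^{-1}(x_k)$ is defined for large $k$ and tends to $0_{x^*}$, and $\mathcal{T}_{\xi_k}$ is eventually invertible. The convergence is *superlinear* if $\mathrm{dist}(x_{k+1},x^*)/\mathrm{dist}(x_k,x^*)\to0$.

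In [2], $F$ and $\mathcal{T}$ are $C^2$ and the $B_k$ are bounded. The retraction is also required to satisfy, for some $\mu,\tilde\mu,\delta>0$,

$$\frac{\|\xi\|}{\tilde\mu}\le \mathrm{dist}(x,R_x(\xi))\le\frac{\|\xi\|}{\mu}\qquad\text{whenever }\|\xi\|\le\delta. \tag{2}$$

(In [2, Eq. (5)], $\|\xi\|$ appears in the denominators. This is a misprint, since that inequality fails as $\xi\to0$.) The bound (2) gives information about the iteration only when $\|\eta_k\|\le\delta$.

## III. CONVERGENCE ANALYSIS

### A. Asymptotic Equivalence

Let $|\cdot|$ be the Euclidean norm of $\mathbb{R}^d$. We need the familiar notion of agreement up to a vanishing relative error.

*Definition 3.1:* For sequences in $\mathbb{R}^d$, write $u_k\sim v_k$ if $u_k-v_k=o(|v_k|)$, that is, if $|u_k-v_k|\le\varepsilon_k|v_k|$ for large $k$ with $\varepsilon_k\to0$.

*Lemma 3.2:* The relation $\sim$ is an equivalence relation. If the matrices $L_k$ converge to a nonsingular $L$, then $L_ku_k\sim Lv_k$ if and only if $u_k\sim v_k$.

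*Proof:* If $u_k\sim v_k$, then eventually $\frac12|v_k|\le|u_k|\le2|v_k|$, so $o(|u_k|)$ and $o(|v_k|)$ mean the same thing. Symmetry follows, and so does transitivity by the triangle inequality. Since $|L\,\cdot|$ and $|\cdot|$ are equivalent norms, $u_k\sim v_k$ is equivalent to $Lu_k\sim Lv_k$. Finally, $(L_k-L)u_k=o(|Lu_k|)$, so $L_ku_k\sim Lu_k$. ∎

### B. The Characterization

*Theorem 3.3:* Let $M$, $\nabla$, $R$ and $\mathcal{T}$ be as in Section II. Let $\{x_k\}$ be generated by (1), with $x_k\to x^*$ and $x_k\ne x^*$ for all $k$. Assume that $F$ is differentiable at $x^*$ and that $\mathbb{D}F(x^*)$ is nonsingular. Then any two of the following statements imply the third.

(S) $\|\eta_k\|\to0$.

(C) $F(x^*)=0$ and $\{x_k\}$ converges superlinearly to $x^*$.

(D) With $\xi_k=R_{x^*}^{-1}(x_k)$,

$$\lim_{k\to\infty}\frac{\big\|[B_k-\mathcal{T}_{\xi_k}\mathbb{D}F(x^*)\mathcal{T}_{\xi_k}^{-1}]\eta_k\big\|}{\|\eta_k\|}=0. \tag{3}$$

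*Proof:* Fix a chart in which $x^*=0$, take $k$ large, and identify points, vectors and operators with their coordinate representations. On a small closed coordinate ball, Riemannian and Euclidean lengths of vectors, and hence of curves, agree up to constant factors. The same is therefore true of $\mathrm{dist}(x,x^*)$ and $|x|$. So we may use $|\cdot|$ in all three statements.

Put $A=\mathbb{D}F(x^*)$ and $A_k=\mathcal{T}_{\xi_k}A\mathcal{T}_{\xi_k}^{-1}$. Since $\mathcal{T}_{\xi_k}\to I$, we have $A_k\to A$, so $|A_k\eta_k|$ and $|\eta_k|$ also agree up to constant factors. As $B_k\eta_k=-F(x_k)$, the definitions read

$$\text{(D)}\iff -F(x_k)\sim A_k\eta_k, \tag{4}$$

$$\text{(C)}\iff F(0)=0\ \text{ and }\ x_{k+1}-x_k\sim-x_k. \tag{5}$$

Assume two of the three statements. If (D) is one of them, then (4) shows that $\eta_k\to0$ if and only if $F(x_k)\to0$, that is, if and only if $F(0)=0$. Whichever two were assumed, we therefore have both $\eta_k\to0$ and $F(0)=0$. In particular, (S) holds.

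Because $\eta_k\to0$, and $\mathrm{D}R_x(v)$ is continuous in $(x,v)$ and equals $I$ at $(0,0)$,

$$x_{k+1}-x_k=\int_0^1\mathrm{D}R_{x_k}(t\eta_k)\,\eta_k\,dt\ \sim\ \eta_k. \tag{6}$$

In coordinates $A\xi=F'(0)\xi+\Gamma(\xi,F(0))$, where $\Gamma$ is the bilinear Christoffel term. Because $F(0)=0$, the nonsingular matrix $A$ equals $F'(0)$, and so

$$F(x_k)\sim Ax_k. \tag{7}$$

Lemma 3.2 now gives

$$\text{(D)}\overset{(4),(7)}{\iff}A_k\eta_k\sim-Ax_k\iff\eta_k\sim-x_k\overset{(5),(6)}{\iff}\text{(C)}.$$

At least one of (C) and (D) was assumed, so both hold. ∎

The chain explains the theorem. For small steps near a zero of $F$, each of (C) and (D) says that $\eta_k$ is, up to a vanishing relative error, the coordinate vector from $x_k$ to $x^*$.

The result of [2] is an immediate consequence.

*Corollary 1 ([2, Theorem 3.3], with the step restriction made explicit):* Under the hypotheses of Theorem 3.3, suppose that (2) holds and that $\|\eta_k\|\le\delta$ for all large $k$. Then $\{x_k\}$ converges superlinearly to $x^*$ and $F(x^*)=0$ if and only if (3) holds.

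*Proof:* For large $k$ we have $\|\eta_k\|\le\tilde\mu\,\mathrm{dist}(x_k,x_{k+1})\to0$, which is (S). ∎

Theorem 3.3 loses no case of the equivalence. If (S) fails, then (C) and (D) cannot both hold, so they can be equivalent only by both being false.

One consequence needs no hypothesis on the steps. If $x^*$ is already known to be a zero of $F$, as it often is when $F=\mathrm{grad}\,f$, then (3) implies (S) by (4), and hence implies superlinear convergence.

## IV. EXAMPLES ON THE SPHERE AND THE CIRCLE

### A. Retractions That Force Small Steps

On the unit sphere, [2] uses the retraction $R_x(\eta)=(x+\eta)/\|x+\eta\|$. For this retraction

$$\mathrm{dist}(x,R_x(\eta))=\arctan\|\eta\|,$$

so the convergence of $\{x_k\}$ implies (S). Under the hypotheses of Theorem 3.3, (C) and (D) are then equivalent with no restriction on the steps. The same applies to $R_x(\eta)=x+\eta$ on $\mathbb{R}^n$, which recovers the theorem of [1].

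### B. Steps That Wind Around the Circle

Let $M=\mathbb{R}/2\pi\mathbb{Z}$ with its standard metric and connection. Take $R_x(\eta)=x+\eta \bmod 2\pi$, and let $\mathcal{T}$ be parallel transport, which is the identity in the angular coordinate. Condition (2) holds with $\mu=\tilde\mu=1$ and $\delta=\pi$. For $c\in\{0,2\pi\}$, define

$$F(x)=c+\sin x,\qquad x_k=\frac1{(k+1)!},$$

$$\eta_k=x_{k+1}-x_k-2\pi,\qquad B_k=-\frac{F(x_k)}{\eta_k}.$$

Then (1) holds, and $x_k\to x^*=0$ superlinearly with $x_k\neq x^*$. Moreover $\mathbb{D}F(0)=1$, and the $B_k$ are positive and converge to $c/2\pi$. Every hypothesis written in [2, Theorem 3.3] is thus satisfied. The quotient in (3) equals $|B_k-1|$, which leads to two failures.

- For $c=0$, (C) holds, but the quotient tends to $1$ and (D) fails.
- For $c=2\pi$, (D) holds, but $F$ has no zero and (C) fails. Here even the inverses $B_k^{-1}$ are bounded.

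Neither direction of Corollary 1 therefore survives if the restriction on the steps is simply deleted.

## V. CONCLUSION

For steps that tend to zero, the Riemannian Dennis–Moré theorem follows from two first-order expansions and the transitivity of asymptotic equivalence. The connection enters only through a term that vanishes at a zero of the field, and the transport only through its continuity at the zero vector. The condition on the steps is necessary whenever both sides of the characterization hold, and it is automatic for the normalization retraction on the sphere.
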